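# FACETS FROM SOLITARY SETS FOR THE 0/1 KNAPSACK POLYTOPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhowmik and Jayaswal showed that each facet of a 0/1 knapsack polytope with nonnegative integral coefficients and right-hand side 1 is generated by a single item. We extend their theorem to every positive integral right-hand side $r$. Each such facet is generated, through an explicit formula, by a *solitary set* of at most $r$ items. A generated inequality is facet-defining if and only if its restriction to a specified set of at most $3r-2$ items is facet-defining. The bound $r$ is best possible, and $3r-2$ cannot be lowered below $2r-1$. For fixed $r$, we deduce that the largest number of facets with coprime coefficients and right-hand side $r$ on $n$ items is $n^r/r!+O(n^{r-1})$. For $r=2,3$, we give closed-form facet conditions and show that this number is exactly $\binom{n-1}{r}$. We also extend the complete description of *2-graphic* knapsack polytopes to *$k$-graphic* ones.

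**Key words.** 0/1 Knapsack, Knapsack polytope, Solitary set inequalities, Facets, Lifting, Convex hull

**MSC codes.** 90C10, 90C57

## 1. Introduction.

Let $N=\{1,\dots,n\}$ be a set of items with weights $a_i$, and let $b$ be a capacity. The 0/1 knapsack set is $X=\{x\in\{0,1\}^n:\sum_{i\in N}a_ix_i\le b\}$, and the knapsack polytope is $K=\operatorname{conv}(X)$. The facets of $K$ with 0/1 coefficients were characterized in [2, 9, 14], and those obtained by lifting minimal covers were studied in [3]. Other families start from a feasible set instead of a cover [1, 13]. Wolsey [15] and Gu, Nemhauser and Savelsbergh [8] showed that superadditivity makes lifting independent of the sequence. Chen and Zhu [7] proved that recognizing facets of $K$ is $\mathsf D^p$-complete, but polynomial when the number of distinct coefficients is fixed. Further results are surveyed in [11].

A second line of work asks for all facets when some parameter is small. Hammer and Peled [10] bound the capacity $b$. Balas and Ng [4] treat set covering inequalities with coefficients in $\{0,1,2\}$, and Bienstock and Zuckerberg [6] approximately separate minimum-knapsack inequalities with bounded coefficients. The closest work to ours is that of Bhowmik and Jayaswal [5, Proposition 2.11 and Theorem 2.15]. They prove that the facet-defining inequalities $\pi x\le1$ of $K$ with nonnegative integral $\pi$ are exactly their *Solitary item inequalities*. In particular, there are at most $n$ of them.

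We prove the corresponding theorem for $\pi x\le r$, for every positive integer $r$. A familiar reduction keeps only the lightest items of each coefficient value [7, 12]. It can leave on the order of $r\log r$ items, and guessing these gives $n^{O(r\log r)}$ candidates. We show that at most $r$ items determine the inequality, and that at most $3r-2$ items decide whether it defines a facet. The validity of our inequalities is an instance of the superadditivity argument of [8, 15]. What is new, to our knowledge, is that every facet arises in this way from so few items, together with the facet test and the sharp counts.

Section 2 defines *Solitary set inequalities* and proves the characterization (Theorem 2.11). Section 3 bounds the number of facets with right-hand side $r$ (Theorem 3.4). For fixed $r$, the bound has the correct exponent and leading constant, and for all $r<n$ it is tight up to a factor $2^{O(r)}$. Subsection 3.1 settles $r=2$ and $r=3$ exactly. Section 4 extends the convex hull result [5, Theorem 3.8] from *2-graphic* to *$k$-graphic* knapsack sets.

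## 2. Solitary set inequality.

The data are integers with $0<a_1\le\dots\le a_n\le b$. For a vector $\sigma$ and $S\subseteq N$, we write $\sigma(S)=\sum_{i\in S}\sigma_i$. A set $S$ is *feasible* if $a(S)\le b$. For $M\subseteq N$, let $K(M)\subseteq\mathbb R^M$ be the knapsack polytope on the items of $M$ with capacity $b$.

Every inequality $\pi x\le r$ below has $\pi\in\mathbb Z_{\ge}^n$ and $r\in\mathbb Z_{>}$. It is standard that each facet of $K$ other than $x_j\ge0$ has a unique such description with $\gcd(\pi_1,\dots,\pi_n,r)=1$. We call this $r$ the *order* of the facet.

We call $\pi(S)$ the *value* of $S$, and for $c\ge0$ we put
$$z_M(c)=\max\{\pi(S):S\subseteq M,\ a(S)\le c\}.$$
A feasible set of value $r$ is *tight*. A valid inequality is *maximal* if every item belongs to a tight set. In that case,
$$\pi_j=r-z_{N\setminus\{j\}}(b-a_j)\qquad\forall j\in N.\tag{2.1}$$
Since $K(M)$ is full-dimensional and $r>0$, we have the usual criterion:

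**(F)** The restriction of a valid inequality to $M$ is facet-defining for $K(M)$ if and only if $\sigma=0$ is the only vector in $\mathbb R^M$ with $\sigma(T)=0$ for all tight $T\subseteq M$.

In particular, facet-defining inequalities of $K$ are maximal. *Up-lifting* an item $j\notin M$ into a valid inequality for $K(M)$ gives it the coefficient $r-z_M(b-a_j)$. This creates a tight set containing $j$, so by (F) it takes facets to facets.

**Definition 2.1** (Solitary set). *Let $C\subseteq N$ with $|C|\le r$, and let $\pi_i$, $i\in C$, be positive integers with $z_C(b)=r$. Define*
$$w_v=\min\{a(S):S\subseteq C,\ \pi(S)\ge v\}\quad(0\le v\le r),\qquad \pi_j=r-z_C(b-a_j)\quad(j\notin C).$$
*The set $C$, with its coefficients, is an $r$-solitary set if*
$$w_{v+\pi_j}\le w_v+a_j\qquad\forall j\notin C,\ \ 0\le v\le r-\pi_j.\tag{2.2}$$

**Definition 2.2** (Solitary set inequality). *The Solitary set inequality generated by an $r$-solitary set $C$ is $\pi x\le r$, that is,*
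$$\sum_{i\in C}\pi_ix_i+\sum_{v=1}^{r}\ \sum_{j\in N\setminus C:\ a_j\ge b-w_v+1}x_j\le r.\tag{2.3}$$

**Proposition 2.3.** *Inequality (2.3) is valid for $K$, and $w_{\pi(T)}\le a(T)$ for every feasible $T\subseteq N$. Consequently, $z_M=z_C$ on $[0,b]$ whenever $C\subseteq M\subseteq N$.*

*Proof.* We prove $\pi(T)\le r$ and $w_{\pi(T)}\le a(T)$ by induction on $|T\setminus C|$. For $T\subseteq C$, both hold by definition.

Otherwise, choose $j\in T\setminus C$ and let $v=\pi(T\setminus\{j\})$. By induction, $v\le r$ and $w_v\le a(T)-a_j\le b-a_j$. Hence $v\le z_C(b-a_j)=r-\pi_j$, so $\pi(T)\le r$. By (2.2), $w_{\pi(T)}\le w_v+a_j\le a(T)$.

Thus every feasible set can be replaced by a subset of $C$ of no greater weight and no smaller value. This gives the last assertion. ∎

**Example 2.4.** Let
$$X=\{x\in\{0,1\}^7:2x_1+3x_2+4x_3+4x_4+6x_5+7x_6+10x_7\le11\}.$$
Take $r=3$ and $C=\{2,5\}$, with $\pi_2=1$ and $\pi_5=2$. Then $w_v=3v$, and (2.3) reads
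$$x_2+x_3+x_4+2x_5+2x_6+3x_7\le3.$$
Condition (2.2) holds because $a_j\ge3\pi_j$ for every $j$.

To show that all facets are of this form, we break ties between sets using $\tilde a_j=a_j+2^{j-n-1}$. Distinct sets have distinct $\tilde a$-weights, and $\tilde a(S)<\tilde a(T)$ implies $a(S)\le a(T)$. The words *lighter* and *lightest* refer to $\tilde a$.

Given $\pi$, $M\subseteq N$ and an integer $v\le\pi(M)$, let $S_v(M)$ be the lightest subset of $M$ of value at least $v$. This set is empty for $v\le0$, and it never contains an item with coefficient 0. Put
$$U_v(M)=\bigcup_{1\le u\le\min\{v,\pi(M)\}}S_u(M).$$

**Lemma 2.5.** *If $1\le v\le\pi(M)$ and $j\in S_v(M)\setminus U_{v-1}(M)$, then*
$$S_v(M)=S_{v-\pi_j}(M)\cup\{j\}.$$
*Consequently, $|U_v(M)\setminus U_{v-1}(M)|\le1$ and $|U_v(M)|\le v$ for all $v\ge1$.*

*Proof.* We omit $M$ from the notation. The set $S_v\setminus\{j\}$ has value at least $v-\pi_j$, so $\tilde a(S_{v-\pi_j})+\tilde a_j\le\tilde a(S_v)$. Since $\pi_j\ge1$, we have $S_{v-\pi_j}\subseteq U_{v-1}$, and so $j\notin S_{v-\pi_j}$. Therefore $S_{v-\pi_j}\cup\{j\}$ has value at least $v$ and is at least as light as $S_v$. The two sets must be equal. In particular, $j$ is the only item of $S_v$ outside $U_{v-1}$. ∎

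**Proposition 2.6.** *Every maximal inequality $\pi x\le r$ is the Solitary set inequality generated by $C=U_r(N)$ with the coefficients $(\pi_i)_{i\in C}$.*

*Proof.* A tight set exists, so $z_N(b)=r$. The coefficients on $C$ are positive, and $|C|\le r$ by Lemma 2.5. Since $C$ contains $S_0(N),\dots,S_r(N)$, we have $w_v=a(S_v(N))$ for $0\le v\le r$, and $z_C=z_N$ on $[0,b]$.

Let $j\notin C$. Then $z_C\le z_{N\setminus\{j\}}\le z_N$, so (2.1) gives $\pi_j=r-z_C(b-a_j)$. For $0\le v\le r-\pi_j$, the set $S_v(N)\cup\{j\}$ has weight $w_v+a_j$ and value at least $v+\pi_j$. This proves (2.2). ∎

We next determine which Solitary set inequalities are facet-defining.

**Definition 2.7** (Kernel). *Given an $r$-solitary set $C$ and its inequality, let*
$$A=U_{r-1}(N\setminus C),\qquad B=U_{r-1}(N\setminus(C\cup A)).$$
*The kernel of $C$ is $J=C\cup A\cup B$.*

By Lemma 2.5, $|J|\le3r-2$.

**Proposition 2.8.** *Inequality (2.3) is facet-defining for $K$ if and only if its restriction to the kernel $J$ is facet-defining for $K(J)$.*

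*Proof.* Write $P_v=S_v(C)$, so that $a(P_v)=w_v$. For $j\notin C$, the set $P_{r-\pi_j}\cup\{j\}$ is feasible because $z_C(b-a_j)=r-\pi_j$. Its value is at least $r$, so it is tight.

Suppose the restriction is facet-defining, and let $\sigma\in\mathbb R^N$ vanish on all tight sets. By (F), $\sigma$ is zero on $J$. The tight sets just constructed show that it is also zero outside $J$. Hence (2.3) is facet-defining.

Now suppose the restriction is not facet-defining. Choose a nonzero $\sigma\in\mathbb R^J$ that vanishes on all tight subsets of $J$, and define
$$f(v)=-\sigma(P_{r-v})\qquad(0\le v\le r).$$
Then $f(0)=f(r)=0$, since $P_r$ is tight and $P_0=\emptyset$. Extend $\sigma$ to $N$ by setting $\sigma_j=f(\pi_j)$ for $j\notin J$. By (F), it suffices to show that the extension vanishes on every tight set.

We use the following exchange repeatedly. Let a tight set be partitioned into $T_1,\dots,T_m$, and let $Q_1,\dots,Q_m$ be pairwise disjoint sets with $a(Q_i)\le a(T_i)$ and $\pi(Q_i)\ge\pi(T_i)$. Their union is feasible. By validity, it is tight and $\pi(Q_i)=\pi(T_i)$ for every $i$. By Proposition 2.3, the choice $Q_i=P_{\pi(T_i)}$ meets the weight and value requirements.

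**Claim 2.9.** *If $R\subseteq J\setminus C$ is contained in a tight set, then $\sigma(R)=f(\pi(R))$.*

*Proof.* Replace the rest of that tight set by $P_{r-\pi(R)}$. The result is a tight subset of $J$, so $\sigma(R)+\sigma(P_{r-\pi(R)})=0$. □

**Claim 2.10.** *Let $R\subseteq N\setminus C$ and $j\in N\setminus(C\cup A\cup R)$. If $R\cup\{j\}$ is contained in a tight set, then $f(\pi(R)+\pi_j)=f(\pi(R))+f(\pi_j)$.*

*Proof.* Put $u=\pi(R)$. Since $f(0)=0$, we may assume $u\ge1$ and $\pi_j\ge1$. Both are then at most $r-1$. In the given tight set, replace

- $R$ by $Q=S_u(N\setminus C)\subseteq A$;
- $\{j\}$ by $Q'=S_{\pi_j}(N\setminus(C\cup A))\subseteq B$;
- the remaining items by $P_{r-u-\pi_j}\subseteq C$.

The three new sets are disjoint. Hence their union is a tight subset of $J$, with $\pi(Q)=u$ and $\pi(Q')=\pi_j$. It follows that $\sigma(Q)+\sigma(Q')=f(u+\pi_j)$. By Claim 2.9, $\sigma(Q)=f(u)$ and $\sigma(Q')=f(\pi_j)$. □

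Let $T$ be any tight set, and put $u=\pi(T\setminus C)$. Claim 2.9 gives $\sigma(T\cap A)=f(\pi(T\cap A))$. Each $j\in T\setminus(C\cup A)$ has $\sigma_j=f(\pi_j)$, by Claim 2.9 if $j\in B$ and by definition otherwise. Adding these items to $T\cap A$ one at a time and applying Claim 2.10, we obtain
$$\sigma(T\setminus C)=f(u).$$

If $u=r$, then $T\cap C=\emptyset$ and $\sigma(T)=f(r)=0$. If $u\le r-1$, replace $T\setminus C$ by $Q=S_u(N\setminus C)\subseteq A$. Then $(T\cap C)\cup Q$ is a tight subset of $J$, and $\pi(Q)=u$. By Claim 2.9, $\sigma(T\cap C)=-\sigma(Q)=-f(u)$. Again $\sigma(T)=0$. ∎

**Theorem 2.11.** *Let $\pi\in\mathbb Z_\ge^n$ and $r\in\mathbb Z_>$. The inequality $\pi x\le r$ is facet-defining for $K$ if and only if both of the following hold:*

*(i) it is generated by an $r$-solitary set $C$, which has at most $r$ items;*

*(ii) its restriction to the kernel $J$ of $C$, which has at most $3r-2$ items, is facet-defining for $K(J)$.*

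*In this case, up-lifting the restriction to $C$, or the restriction to $J$, gives $\pi x\le r$ in every lifting sequence.*

*Proof.* A facet-defining inequality is maximal, so the equivalence follows from Propositions 2.3, 2.6 and 2.8. If $C\subseteq M$ and $j\notin M$, Proposition 2.3 gives $r-z_M(b-a_j)=r-z_C(b-a_j)=\pi_j$. This proves the last assertion. ∎

**Example 2.12** (Continued). In Example 2.4, $A=\{3,6\}$ and $B=\{4,7\}$. The tight sets $\{2,3,4\}$, $\{2,5\}$, $\{3,5\}$, $\{4,5\}$, $\{2,6\}$ and $\{7\}$ have linearly independent incidence vectors. Hence the inequality is facet-defining.

*Remark 2.13.* For $r=1$, Theorem 2.11 is the characterization in [5]. Here $C=J=\{k\}$, and (ii) always holds. Condition (2.2) says that $a_j\ge a_k$ whenever $j\ne k$ and $a_j+a_k>b$.

This holds for the *Type 1* items of [5], defined by $2a_k\le b+1$. It also holds for the *Type 2* items, defined by $2a_k>b+1$ and $a_{k-1}+a_k\le b$, where $a_0=0$. Conversely, suppose $k$ satisfies (2.2) and is not of Type 1. Then the first item of weight $a_k$ is of Type 2 and generates the same inequality.

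The next proposition shows that the bound in (i) is best possible, and that the bound in (ii) is within a factor $3/2$ of best possible.

**Proposition 2.14.**

*(i) For $1\le r<n$, some knapsack polytope on $n$ items has at least $\binom{n-1}{r}$ facets of order $r$, none of which is generated by a solitary set of fewer than $r$ items.*

*(ii) For $r\ge2$, some knapsack polytope on $2r-1$ items has a facet of order $r$ that cannot be obtained by sequential up-lifting from a facet on fewer items.*

*Proof.* (i) Take $a_1=\dots=a_{n-1}=1$, $a_n=n-r+1$ and $b=n$. For each $r$-subset $R$ of $\{1,\dots,n-1\}$, the inequality $x(R)+x_n\le r$ is valid. All $r$-subsets of $R\cup\{n\}$ are tight, and so is $R\cup\{j\}$ for each $j\notin R\cup\{n\}$. By (F), the inequality is facet-defining.

Suppose it is generated by $C$. Then $z_C(b-1)=z_N(b-1)=r$, so every item of weight 1 outside $C$ has coefficient 0. Hence $R\subseteq C$.

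(ii) Put $s_i=i(i+1)/2$ and $b=2s_r$. Take items $1,\dots,r$, where item $i$ has weight $i$ and coefficient 1. Add items $h_1,\dots,h_{r-1}$, where $h_i$ has weight $b-s_i-1$ and coefficient $r-i$.

Each $h_i$ weighs more than $b/2$ and leaves room for at most $i$ of the first $r$ items. Thus $\pi x\le r$ is valid, and its tight sets are exactly $\{1,\dots,r\}$ and
$$\{1,\dots,i\}\cup\{h_i\},\qquad\{1,\dots,i-1\}\cup\{i+1,h_i\}\qquad(1\le i\le r-1).$$
A vector $\sigma$ vanishing on these sets has $\sigma_1=\dots=\sigma_r$ and $\sigma_1+\dots+\sigma_r=0$, and hence is zero. So the inequality is facet-defining.

Every item lies in at least two of the $2r-1$ tight sets. Deleting any item therefore leaves at most $2r-3$ tight sets on $2r-2$ items, and the restriction is not facet-defining. Since up-lifting preserves facets, no item can be the last one lifted. ∎

We do not determine the best bound between $2r-1$ and $3r-2$. The upper bounds on the number of facets in the next section do not depend on it.

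## 3. Number of facets of a given order.

Let $F(n,r)$ be the largest number of facets of order $r$ of a knapsack polytope on $n$ items. Proposition 2.6 already gives $F(n,r)=O(n^r)$ for fixed $r$. To sharpen this, we first show that the coefficients of a maximal inequality are nearly monotone in the weights. A different near-monotonicity property, for minimum-knapsack inequalities, appears in [6].

**Lemma 3.1.** *Let $\pi\ge0$ and $\emptyset\ne I\subseteq M\subseteq N$, and let $c_j\ge0$ for $j\in I$. Then*
$$\sum_{j\in I}\bigl(z_M(c_j)-z_{M\setminus\{j\}}(c_j)\bigr)\le\max_{j\in I}z_M(c_j).$$

*Proof.* Denote the summands by $\delta_j$. We use induction on $|I|$, the case $|I|=1$ being clear. Choose $k\in I$ with $c_k$ largest, and put $V=z_M(c_k)$ and $M'=M\setminus\{k\}$. Removing $k$ from an optimal set shows that $\delta_k\le\pi_k$.

For each $j\in I\setminus\{k\}$, choose a set $T_j$ attaining $z_M(c_j)$.

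(a) If $k\notin T_j$, put $c'_j=c_j$. Then
$$z_M(c_j)=z_{M'}(c'_j)\le z_{M'}(c_k)=V-\delta_k,\qquad z_{M'\setminus\{j\}}(c'_j)\le z_{M\setminus\{j\}}(c_j).$$

(b) If $k\in T_j$, put $c'_j=c_j-a_k$. Then
$$z_M(c_j)-\pi_k=z_{M'}(c'_j)\le V-\delta_k,\qquad z_{M'\setminus\{j\}}(c'_j)\le z_{M\setminus\{j\}}(c_j)-\pi_k.$$

In both cases, $z_{M'}(c'_j)-z_{M'\setminus\{j\}}(c'_j)\ge\delta_j$ and $z_{M'}(c'_j)\le V-\delta_k$. The induction hypothesis for $M'$, $I\setminus\{k\}$ and the capacities $c'_j$ gives $\sum_{j\in I\setminus\{k\}}\delta_j\le V-\delta_k$. ∎

**Proposition 3.2.** *If $\pi x\le r$ is maximal, then $\pi=\lambda+d$ for integral vectors with*
$$0\le\lambda_1\le\dots\le\lambda_n\le r,\qquad d\ge0,\qquad d(N)\le r.$$
*Consequently, the maximal inequalities with right-hand side $r$ have at most $\binom{k+r}{k}^2$ different restrictions to a given set of $k$ items.*

*Proof.* Put $\lambda_j=r-z_N(b-a_j)$, which is nondecreasing in $j$ and lies in $[0,r]$. By (2.1), $d_j=z_N(b-a_j)-z_{N\setminus\{j\}}(b-a_j)\ge0$, and Lemma 3.1 gives $d(N)\le r$. On $k$ given items, there are at most $\binom{k+r}{k}$ choices for each of $\lambda$ and $d$. ∎

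In the rest of this section, $S_v$ and $U_v$ stand for $S_v(N)$ and $U_v(N)$. Call $D\subseteq N$ a *base* of a maximal inequality $\pi x\le r$ if $U_{r-1}\subseteq D$ and every item of $U_r\setminus D$ has coefficient at least 2.

**Lemma 3.3.** *For given $a$, $b$ and $r$, a maximal inequality is determined by any base $D$ together with the coefficients on $D$.*

*Proof.* Since $U_{r-1}\subseteq D$, we have $\min\{z_D,r-1\}=\min\{z_N,r-1\}$. For $j\notin D$, we also have $z_D\le z_{N\setminus\{j\}}\le z_N$. Thus (2.1) gives
$$\max\{\pi_j,1\}=r-\min\{z_D(b-a_j),\,r-1\}.$$
This determines the set $D'=D\cup\{j:\pi_j\ge2\}$ and the coefficients on it. Since $U_r\subseteq D'$, we have $z_{D'}=z_N$ on $[0,b]$. Hence $\pi_j=r-z_{D'}(b-a_j)$ for all $j\notin D'$. ∎

**Theorem 3.4.** *For $1\le r<n$,*
$$\binom{n-1}{r}\le F(n,r)\le\binom nr+16^{r-1}\sum_{k=1}^{r-1}\binom nk.\tag{3.1}$$
*The upper bound also holds for the number of maximal inequalities with right-hand side $r$. In particular, $F(n,r)=n^r/r!+O(n^{r-1})$ for fixed $r$, and*
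$$\left(\frac{n}{2r}\right)^r\le F(n,r)\le\left(\frac{16en}{r}\right)^r\qquad(1\le r<n).$$

*Proof.* The lower bound is Proposition 2.14(i). For the upper bound, consider first a maximal inequality with $|U_r|=r$. By Lemma 2.5, each $U_v\setminus U_{v-1}$, $1\le v\le r$, consists of a single item $j_v$.

**Claim 3.5.** *If $2\le v\le r$ and $\pi_{j_v}=1$, then $\pi_{j_{v-1}}=1$.*

*Proof.* Write $p=j_v$ and $q=j_{v-1}$, and suppose $c=\pi_q\ge2$. Applying Lemma 2.5 twice gives the disjoint union
$$S_v=S_{v-1-c}\cup\{q,p\}.$$
Since $v-c\le v-2$, we have $q\notin S_{v-c}$. Therefore $S_{v-c}\cup\{q\}$ has value at least $v$ and is not lighter than $S_v$. Cancelling $\tilde a_q$, we get
$$\tilde a(S_{v-1-c})+\tilde a_p\le\tilde a(S_{v-c}).$$
The set $S_{v-1-c}\cup\{p\}$ has value at least $v-c$, so it must equal $S_{v-c}$. This contradicts $p\notin U_{v-1}$. □

Every maximal inequality now falls into one of three cases:

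- If $|U_r|\le r-1$, then $U_r$ is a nonempty base of at most $r-1$ items.
- If $|U_r|=r$ and $\pi_{j_r}\ge2$, then $r\ge2$ and $U_{r-1}$ is a base of $r-1$ items.
- If $|U_r|=r$ and $\pi_{j_r}=1$, then by Claim 3.5 all coefficients on the base $U_r$ equal 1.

By Lemma 3.3, the third case contains at most $\binom nr$ inequalities. For $k\le r-1$, we have $\binom{k+r}{k}\le\binom{2r-1}{r}\le4^{r-1}$. By Proposition 3.2 and Lemma 3.3, the first two cases together contain at most $16^{r-1}\sum_{k=1}^{r-1}\binom nk$ inequalities. This proves (3.1).

The final estimates follow from $\binom{n-1}{r}\ge((n-1)/r)^r$ and $\sum_{k\le r}\binom nk\le(en/r)^r$. ∎

**Corollary 3.6.** *For $1\le r<n$, all facets of order $r$ can be listed using $2^{O(r)}(n/r)^r\,n$ arithmetic operations. Within the same bound, one can decide exactly whether a point $x^*\ge0$ violates some valid inequality $\pi x\le r$ with $\pi\in\mathbb Z_\ge^n$.*

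*Proof.* Enumerate the sets $C$ of at most $r$ items. For each, enumerate the at most $16^r$ distinct coefficient vectors allowed by Proposition 3.2. Checking Definition 2.1 and forming (2.3) takes $2^{O(r)}n$ operations per candidate. Every valid inequality is dominated by a maximal one with the same right-hand side. By Proposition 2.6, evaluating the generated inequalities at $x^*$ therefore solves the separation problem.

For $v\le r$, the set $S_v(M)$ has at most $r$ items, and within each coefficient value it uses the lowest indices of $M$. One scan thus leaves at most $r^2$ relevant items, on which dynamic programming over values finds $S_v(M)$. This computes $U_r(N)$ and the kernel.

Proposition 2.8 is tested by a rank computation on at most $2^{3r-2}$ tight sets. We output a facet-defining inequality only if its coefficients are coprime and $C=U_r(N)$, so each facet of order $r$ appears once. ∎

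By Theorem 3.4, this operation count is within a factor $2^{O(r)}$ of the worst-case number of coefficients to be listed.

### 3.1. Facets of order 2 and 3.

For these orders, the rank condition can be replaced by comparisons of weights. The facets of order 2 turn out to be liftings of minimal covers of three items, so they fall within the scope of [3]. The description below indexes them by pairs.

**Definition 3.7** (Solitary pair). *For $i<j$ with $a_i+a_j\le b$, let*
$$Q=\{l:a_l>b-a_i\},\qquad w=\min\bigl(\{a_i+a_j\}\cup\{a_l:l\in Q\}\bigr),\qquad E=\{l\notin\{i,j\}:a_l>b-w\}.$$
*We call $(i,j)$ a solitary pair if $E\ne\emptyset$ and $k=\min E$ satisfies $k>j$ and $a_j+a_k\le b$.*

Every item of $Q$ weighs more than $a_j$. Hence $w\ge a_i$ and $Q\subseteq E$.

**Proposition 3.8.** *The facets of order 2 are exactly the inequalities*
$$x_i+x_j+x(E)+x(Q)\le2,\tag{3.2}$$
*where $(i,j)$ is a solitary pair.*

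*Proof.* Let $(i,j)$ be a solitary pair. The three lowest indices in the support of (3.2) are $i,j,k$, and $a_i+a_j+a_k\ge w+a_k>b$. An item of $Q$ fits with no other item of the support. So (3.2) is valid.

Since $a_i+a_k\le b$, we have $k\notin Q$. The following sets are tight:

- $\{i,j\}$ and $\{j,k\}$;
- $\{i,l\}$ for $l\in E\setminus Q$, which includes $l=k$;
- $\{l\}$ for $l\in Q$.

One of these sets has weight $w$, and any one item outside the support can be added to it. By (F), inequality (3.2) is facet-defining.

Conversely, consider a facet of order 2. The set $N_1$ of items with coefficient 1 is nonempty; let $i=\min N_1$. Each tight set contains zero or two items of $N_1$. If all such pairs contained $i$, the vector equal to $1$ at $i$, $-1$ on $N_1\setminus\{i\}$ and $0$ elsewhere would contradict (F). Hence the three lowest indices $i<j<k$ of $N_1$ exist and satisfy $a_j+a_k\le b$.

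Define $Q,w,E$ from $(i,j)$. By validity, every item with coefficient 2 lies in $Q$. Items of $Q$ weigh more than $a_k$, so $i$ is the lowest index in the support. An item of $Q$ therefore fits with no other item of the support, and by maximality it has coefficient 2.

It follows that $w$ is the least weight of a tight set, attained by $\{i,j\}$ or by a single item of $Q$. Let $l\notin\{i,j\}$. If $a_l\le b-w$, then $l$ can be added to that set, so $\pi_l=0$. If $\pi_l=0$, then a tight set containing $l$ stays tight without $l$, so $a_l\le b-w$. Thus the support is $\{i,j\}\cup E$, we have $k=\min E$, and the facet is (3.2). ∎

Now let $\pi x\le3$ be maximal, and put $N_c=\{l:\pi_l=c\}$. Let $u_1<u_2<\cdots$ be the items of $N_1$, and let $q=\min N_2$. A set that names a nonexistent item is regarded as infeasible.

**Proposition 3.9.** *A maximal inequality $\pi x\le3$ defines a facet of order 3 if and only if $\{u_1,u_2,u_3\}$ is feasible and at least one of the following holds:*

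*(a) $\{u_3,q\}$ is feasible;*

*(b) $\{u_2,u_3,u_4\}$ is feasible;*

*(c) both $\{u_2,q\}$ and $\{u_1,u_3,u_4\}$ are feasible.*

*Proof.* Apart from items of $N_0$, a tight set consists of one item of $N_3$, or one item from each of $N_1$ and $N_2$, or three items of $N_1$.

Assume the conditions, and let $\sigma$ vanish on all tight sets. We get $\sigma_{u_1}=\sigma_{u_2}=\sigma_{u_3}$ from the following tight sets:

- in case (a), the sets $\{u_i,q\}$ for $i\le3$;
- in case (b), the four triples in $\{u_1,\dots,u_4\}$;
- in case (c), the sets $\{u_1,q\}$, $\{u_2,q\}$, $\{u_1,u_2,u_4\}$ and $\{u_1,u_3,u_4\}$.

Since $\{u_1,u_2,u_3\}$ is tight, all three entries are zero. Clearly $\sigma$ is zero on $N_3$, and by maximality it is zero on $N_0$. Maximality also shows that each item of $N_2$ forms a tight set with $u_1$, and that each further item of $N_1$ forms a tight set with $\{u_1,u_2\}$ or with $q$. Hence $\sigma=0$.

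Conversely, a facet of order 3 has $N_1\cup N_2\ne\emptyset$. If the conditions fail, one of the following vectors, taken to be zero outside $N_1\cup N_2$, contradicts (F).

- Suppose $\{u_1,u_2,u_3\}$ is infeasible. Take $1$ on $N_1$ and $-1$ on $N_2$.
- Suppose that triple is feasible, (b) fails, and $\{u_2,q\}$ is infeasible. Every tight set meeting $N_1\cup N_2$ then contains $u_1$. Take $2$ at $u_1$, $-1$ on the rest of $N_1$, and $-2$ on $N_2$.
- Suppose that triple is feasible, (a) fails, and $\{u_1,u_3,u_4\}$ is infeasible. Every feasible triple in $N_1$ then contains $u_1$ and $u_2$, and only these two items of $N_1$ can accompany an item of $N_2$. Take $1$ at $u_1$ and $u_2$, $-2$ on the rest of $N_1$, and $-1$ on $N_2$. ∎

**Theorem 3.10.** *For all $n$, $F(n,2)=\binom{n-1}{2}$ and $F(n,3)=\binom{n-1}{3}$.*

*Proof.* The lower bounds follow from Proposition 2.14(i) when $n>r$, and are trivial otherwise. A solitary pair has $i<j\le n-1$, so Proposition 3.8 settles $r=2$.

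For $r=3$, we map the facets injectively to 3-subsets of $\{1,\dots,n-1\}$. Consider a facet of order 3. Every item with coefficient at least 2 weighs more than $a_{u_3}$, since otherwise it could replace $u_3$ in $\{u_1,u_2,u_3\}$ and violate the inequality. Hence $S_1=\{u_1\}$. Each of (a), (b) and (c) supplies an item with index above $u_3$, so $u_3\le n-1$. There are two types of facet.

*Type A: $S_2=\{u_1,u_2\}$.* Every item of $U_3\cap N_1$ lies in $\{u_1,u_2,u_3\}$. This triple is therefore a base, and by Lemma 3.3 it determines the facet among those of type A.

*Type B: $S_2=\{h\}$, where $h=\min(N_2\cup N_3)$.* An item $p\in U_3\setminus U_2$ with coefficient 1 would give $S_3=\{h,p\}$ by Lemma 2.5, although $\{h,u_1\}$ is lighter. So $\{u_1,h\}$ is a base. Moreover, $\pi_h=2$ if $\{u_1,h\}$ is feasible, and $\pi_h=3$ otherwise. Thus $u_1$ and $h$ determine the facet among those of type B.

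Map a facet of type B with $h<n$ to the infeasible triple $\{u_1,u_2,h\}$. Map every other facet to the feasible triple $\{u_1,u_2,u_3\}$. The only possible collision is between a facet of type A and a facet of type B with $h=n$.

Suppose such a collision occurs. The facet of type B shows that $\{n\}$ is lighter than $\{u_1,u_2\}$ and that $\{u_1,u_2,n\}$ is infeasible. In the facet of type A, we have $S_2=\{u_1,u_2\}$, so item $n$ has coefficient at most 1. The other items of a tight set containing $n$ then have value at least 2, and hence weight at least $a_{u_1}+a_{u_2}$. This makes $\{u_1,u_2,n\}$ feasible, a contradiction. ∎

*Remark 3.11.* The equality $F(n,r)=\binom{n-1}{r}$ does not extend to all $n$ and $r\ge2$. The constraint $x_1+x_2+x_3+2x_4+3x_5\le5$ defines a facet of its own knapsack polytope, with tight sets $\{1,2,3,4\}$, $\{1,2,5\}$, $\{1,3,5\}$, $\{2,3,5\}$ and $\{4,5\}$. Thus $F(5,5)\ge1$. We do not determine $F(n,r)$ exactly for $r\ge4$.

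## 4. Graphic knapsack set.

Following Wolsey [14], $X$ is *graphic* if $\sum_{i=1}^ta_i\le b<a_t+a_{t+1}$ for some $t<n$. Bhowmik and Jayaswal showed that Solitary item inequalities and nonnegativity describe $K$ for their *2-graphic* sets. Their Example 3.2 is a graphic set that needs a further inequality. Solitary set inequalities give a description for every graphic set, with an explicit bound on the right-hand sides.

**Definition 4.1** (*$k$-graphic* knapsack). *$X$ is $k$-graphic if there is a $t$ with $1\le k\le t<n$ such that:*

*(i) $a_k+a_{t+1}>b$;*

*(ii) $\sum_{i=1}^ta_i\le b$.*

Every graphic set is $k$-graphic for $k=t$. Write $L=\{1,\dots,k-1\}$ and $H=\{t+1,\dots,n\}$.

**Theorem 4.2.** *The convex hull of a $k$-graphic knapsack set is described by $x\ge0$ and the Solitary set inequalities*
$$x_i+x(H)\le1\qquad(k\le i\le t),\tag{4.1}$$
$$\sum_{i\in L}\pi_ix_i+\sum_{j\in H}\bigl(\pi(L)-z_L(b-a_j)\bigr)x_j\le\pi(L),\tag{4.2}$$
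*where $\pi\in\mathbb Z_\ge^L$ and $1\le\pi(L)\le(k-1)^{(k-1)/2}$. For $k=1$, the family (4.2) is empty.*

*Proof.* A feasible set contains at most one item of $H$, and such an item can be accompanied only by items of $L$. Inequality (4.1) is generated by $C=\{i\}$.

Inequality (4.2) is generated by the support $C$ of $\pi$ in $L$, with $r=\pi(L)$. Indeed, the other items of $\{1,\dots,t\}$ fit with $C$ and receive coefficient 0. For $j\in H$, condition (2.2) follows from $a_j>b-a_t\ge a(L)\ge w_r$. So all the inequalities are valid.

Now let $\pi x\le r$ define a facet of order $r$. A tight set containing $t$ lies in the feasible set $\{1,\dots,t\}$, which is therefore tight. Hence every tight set avoiding $H$ contains all $i\le t$ with $\pi_i>0$. If $\pi_i>0$ for some $k\le i\le t$, then all tight sets satisfy (4.1) with equality, and the facet is (4.1).

Otherwise $r=\pi(L)$, and (2.1) shows that the facet has the form (4.2). The coefficients on $L$ are coprime, since their greatest common divisor divides $r$ and all other coefficients. It remains to bound $r$.

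For tight sets $T,T'$ with $T\cap H=T'\cap H$, take the difference of the incidence vectors of $T\cap L$ and $T'\cap L$. These differences lie in $\{0,\pm1\}^L$ and are orthogonal to $\pi_L=(\pi_i)_{i\in L}$.

Together with the all-ones vector, they span $\mathbb R^L$. To see this, let $\sigma\in\mathbb R^L$ be orthogonal to all these vectors. Extend it by zero on $\{k,\dots,t\}$. For $j\in H$, put $\sigma_j=-\sigma(T\cap L)$, where $T$ is any tight set containing $j$; this does not depend on the choice of $T$. The extension vanishes on the tight sets meeting $H$ by construction, and on the others by comparison with $\{1,\dots,t\}$. By (F), $\sigma=0$.

Consequently, there is a nonsingular $(k-1)\times(k-1)$ matrix $G$ with entries in $\{0,\pm1\}$ such that $G\pi_L=(r,0,\dots,0)^{\mathsf T}$. By Cramer's rule, $r$ divides $\pi_i\det G$ for every $i\in L$, and hence it divides $\det G$. Hadamard's inequality gives $r\le|\det G|\le(k-1)^{(k-1)/2}$. ∎

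For $k=2$, only $\pi_1=1$ occurs in (4.2), and we recover the system of [5, Theorem 3.8]. For $k=3$, it suffices to take $\pi\in\{(1,0),(0,1),(1,1)\}$.

**Example 4.3.** The set $X=\{x\in\{0,1\}^5:x_1+x_2+2x_3+4x_4+4x_5\le5\}$ of [5, Example 3.2] is 3-graphic with $t=3$. Theorem 4.2 gives $x\ge0$ together with
$$x_3+x_4+x_5\le1,\qquad x_1\le1,\qquad x_2\le1,\qquad x_1+x_2+x_4+x_5\le2.$$
This agrees with the description computed in [5].
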